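# Kendall Power Sums Detect All Dense Pairwise Dependence: Sharp Separation Rates for Rank-Based $L_q$ Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's $\tau$ and Spearman's $\rho$ can vanish for dependent variables, so tests built from them are usually regarded as blind to nonmonotone dependence. We show that this view fails for power sums in high dimensions. Suppose that the margins are continuous and that the sample size $n$ and the dimension $p$ both diverge, and let $\bar R$ be the average Blum–Kiefer–Rosenblatt coefficient over all pairs of coordinates. For each fixed even $q$, the one-sided Kendall $L_q$ test is consistent whenever $\bar R$ is of larger order than $\min(p^{-1/2},n^{q/2}/p)+n^{-2}$, even if every population Kendall correlation is zero. This rate is sharp for that test in every regime of $n$ and $p$, and no test improves on it when $p\ge n^4$. Spearman's $\rho$ behaves differently: its one-sided $L_2$ test is consistent against all alternatives with $\bar R$ bounded away from zero if and only if $p/n^2\to\infty$.

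**Keywords:** Blum–Kiefer–Rosenblatt coefficient; consistency; high-dimensional independence; Kendall's tau; separation rate; Spearman's rho.

**MSC2020 subject classifications:** Primary 62G10, 62G20; secondary 62H15, 62H20.

## 1 Introduction

Let $X_i=(X_{i1},\ldots,X_{ip})^\top$, $i=1,\ldots,n$, be independent copies of a random vector $X$ with continuous margins, and consider testing
$$H_0:\ \text{the coordinates of } X \text{ are mutually independent}.$$
Zhao, Wang and Feng (2026) test $H_0$ by summing the $q$th powers of all pairwise sample rank correlations. We ask which alternatives these sums can detect when the coefficient being summed is itself inconsistent.

Han, Chen and Liu (2017) studied maxima of Kendall's $\tau$ and Spearman's $\rho$, and Leung and Drton (2018) studied their sums of squares. Wang et al. (2024) combined the two approaches. Zhang, Wang and Shao (2025) constructed unbiased estimators of sums of $q$th powers. Zhao, Wang and Feng (2026) derived null limits for the plug-in power sums and combined them with the maximum by the Cauchy rule of Liu and Xie (2020); Shi (2026) revisited the underlying sum–maximum independence. Where this literature analyses power, the signal is a nonzero population correlation. To reach other kinds of dependence, Leung and Drton (2018), Yao, Zhang and Shao (2018) and Drton, Han and Shi (2020) turn to coefficients that are consistent for each pair.

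The closest earlier evidence that rank correlation matrices contain more information is spectral. Li, Wang and Wang (2021) described the limiting spectrum of Kendall's matrix under dependence. Bouchaud et al. (2026) showed that a common random scale raises the second moment of the limiting Spearman spectrum, although the coordinates remain uncorrelated. These results require structural assumptions. We know of no result that covers arbitrary dependence or gives a detection threshold for it.

Our contributions are as follows.

1. Dependence can lower the second moment of one sample Kendall coefficient. We prove a matrix inequality, with optimal constant, showing that it must raise the average second moment once $p\bar R$ exceeds $7/3$ by a margin. Here $\bar R$ is the average Blum–Kiefer–Rosenblatt coefficient.
2. For every fixed even $q$ and all $n,p\to\infty$, we find the exact separation rate in $\bar R$ of the one-sided Kendall $L_q$ test. In particular, these tests and their Cauchy combination with the maximum are consistent whenever $\bar R$ stays away from zero.
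3. The one-sided Spearman $L_2$ test has this last property exactly when $p/n^2\to\infty$. Thus two coefficients that are asymptotically equivalent under $H_0$ give tests with different consistency classes.

Several ingredients are classical. Exchanging the roles of rows and columns to obtain a sum of squares is the argument of Welch (1974). The link between order probabilities and Cramér–von Mises distances goes back to Lehmann (1951). Our lower bounds use the familiar fact that pairwise independent variables can violate the central limit theorem; see Janson (1988).

Section 2 states the results, Section 3 examines an example, and Section 4 discusses limitations. The appendices contain all proofs.

**Notation.** The symbol $\operatorname{av}$ denotes an average over the indicated indices. For an array $(a_{st})$, the average $\operatorname{av}_{s,t}a_{st}$ includes the diagonal, whereas $\overline a=\operatorname{av}_{s\ne t}a_{st}$ excludes it. A subscript $0$ on $\mathbb E$, $\mathbb P$ or $\operatorname{var}$ refers to $H_0$. Positive constants $c,C$ depend at most on $q$. We write $a\gg b$ if $a/b\to\infty$, and $(n)_v=n(n-1)\cdots(n-v+1)$.

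## 2 Methodology and main theory

### 2.1 Power sums and the dependence measure

Put $\xi^s_{ij}=\operatorname{sign}(X_{is}-X_{js})$ and $r_{is}=\sum_{k\ne i}\xi^s_{ik}$. The sample coefficients are
$$\hat\tau_{st}=\operatorname{av}_{i\ne j}\xi^s_{ij}\xi^t_{ij},\qquad \hat\rho_{st}=\frac{3}{n(n^2-1)}\sum_{i=1}^n r_{is}r_{it},$$
with population versions $\tau_{st}$ and $\rho_{st}$. For $T\in\{\tau,\rho\}$ and even $q\ge2$, let $\mu_{T,q,n}=\mathbb E_0\hat T_{12}^q$ and
$$Z_{T,q}=\frac{\sum_{s<t}(\hat T_{st}^q-\mu_{T,q,n})}{\{\binom p2\operatorname{var}_0(\hat T_{12}^q)\}^{1/2}} .$$
Under $H_0$ the summands are pairwise independent, so $Z_{T,q}$ has mean $0$ and variance $1$ (Leung and Drton, 2018, Lemma 2.1). The $L_q$ test rejects when $Z_{T,q}>z_\alpha=\Phi^{-1}(1-\alpha)$.

If $C_{st}$ is the copula of coordinates $s$ and $t$, the coefficient of Blum, Kiefer and Rosenblatt (1961) is
$$R_{st}=90\int_0^1\!\!\int_0^1\{C_{st}(u,v)-uv\}^2\,du\,dv .$$
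It lies in $[0,1]$, satisfies $R_{ss}=1$, and vanishes exactly when the two coordinates are independent. We measure dependence by $\bar R=\operatorname{av}_{s\ne t}R_{st}$, and call a sequence of alternatives *dense* if $\liminf\bar R>0$.

### 2.2 Mathematical assumptions

**Assumption 2.1.** The observations are independent and identically distributed, with continuous margins. In asymptotic statements $p=p_n\to\infty$ as $n\to\infty$, the law of $X$ may change with $n$, and the even integer $q\ge2$ and the level $\alpha\in(0,1/2)$ are fixed.

This is the only standing assumption. There is no condition on the copula or on the growth of $p$.

### 2.3 The second moment of Kendall's $\tau$

Let $w_{st}=\mathbb E(\xi^s_{12}\xi^t_{12}\xi^s_{13}\xi^t_{13})$ and $\beta_{st}=w_{st}-1/9$. Conditioning on $X_1$ shows that $w_{st}\ge0$. The variance formula of Hoeffding (1948) gives
$$\mathbb E\hat\tau_{st}^2-\mu_{\tau,2,n}=\frac{4(n-2)}{n(n-1)}\beta_{st}+\frac{(n-2)(n-3)}{n(n-1)}\tau_{st}^2. \tag{2.1}$$
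For a single pair this can be negative: the uniform law on a circle has $\tau_{12}=0$ and $\beta_{12}=-1/9$. The next result restricts how often this can happen.

**Theorem 2.1.** For every law with continuous margins, the matrix $(\beta_{st}-\frac4{15}R_{st})_{s,t\le p}$ is positive semidefinite. Consequently, for $n\ge3$ and $p\ge2$,
$$\operatorname{av}_{s\ne t}\mathbb E\hat\tau_{st}^2-\mu_{\tau,2,n}\ \ge\ \frac{16(n-2)}{15n(n-1)}\Big\{\bar R-\frac{7}{3(p-1)}\Big\}.$$
No constant larger than $4/15$ makes the matrix positive semidefinite for all laws and all $p$.

### 2.4 Separation rates for the Kendall tests

A larger mean does not imply consistency, because an unrestricted alternative can also inflate the variance of the sum. The exact balance is described by
$$\delta_q=\min\Big(\frac1{\sqrt p},\frac{n^{q/2}}{p}\Big),\qquad \Delta_q=\delta_q+\frac1{n^2}.$$

**Theorem 2.2.** Under Assumption 2.1 there is $c_q>0$ such that the following hold.

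(i) If $\bar R\gg\Delta_q$, then $\mathbb P(Z_{\tau,q}\ge c_q\,p\bar R)\to1$. In particular, the power of the Kendall $L_q$ test tends to one.

(ii) There is a sequence of laws with $\bar R\ge c_q\Delta_q$ for all large $n$ along which $\limsup\mathbb P(Z_{\tau,q}>z_\alpha)<1$.

(iii) There is a law with $\bar R=n^{-2}$ against which every test of level $\alpha$ has power at most $1-(1-\alpha)/4$.

For $p\le n^2$ the rate is therefore $p^{-1/2}$, whatever the value of $q$. If $p\ge n^3$ for $q=2$, or $p\ge n^4$ for $q\ge4$, the rate is $n^{-2}$, and by (iii) no test can improve on it.

To define the combined test, let $P_q=1-\Phi(Z_{\tau,q})$ and
$$M_\tau=\max_{s<t}\frac{\hat\tau_{st}^2}{\mu_{\tau,2,n}}-4\log p+\log\log p,\qquad P_\infty=1-\exp\{-(8\pi)^{-1/2}e^{-M_\tau/2}\}.$$
The $L_{2,4,6,\infty}$ test rejects when $\frac14\sum_{a\in\{2,4,6,\infty\}}\cot(\pi P_a)\ge\cot(\pi\alpha)$.

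**Corollary 2.1.** Under Assumption 2.1, each Kendall $L_q$ test and the Kendall $L_{2,4,6,\infty}$ test are consistent against every dense sequence of alternatives.

### 2.5 The threshold for Spearman's $\rho$

**Theorem 2.3.** Under Assumption 2.1 there is $c>0$ such that the following hold.

(i) If $\bar R\gg n^2/p+n^{-1/2}$, then $\mathbb P(Z_{\rho,2}\ge c\,p\bar R/n)\to1$, and the power of the Spearman $L_2$ test tends to one.

(ii) There is a sequence of laws with $\bar R\ge c\min(1,n^2/p)$ for all large $n$ along which $\liminf\mathbb P(Z_{\rho,2}<0)>0$.

In particular, the Spearman $L_2$ test is consistent against every dense sequence of alternatives if and only if $p/n^2\to\infty$.

The two bounds match when $n^2\ll p\le n^{5/2}$.

## 3 A representative example

Let $\psi$ be the Legendre polynomial of degree $2q$, shifted to $[0,1]$. Then $|\psi|\le1$, $\psi(1-x)=\psi(x)$, and $\psi$ is orthogonal to all polynomials of lower degree. Put $\omega=\int_0^1(\int_0^u\psi)^2du>0$ and fix $0<\eta\le1$.

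In the *latent sign model*, observation $i$ carries an unobserved uniform sign $\zeta_i$. Given $\zeta_i$, its coordinates are independent with density $1+\eta\zeta_i\psi$ on $[0,1]$. Write $\zeta=(\zeta_1,\ldots,\zeta_n)$ and
$$\varphi_{T,q}=n^{q/2}\{\mathbb E(\hat T_{12}^q\mid\zeta)-\mu_{T,q,n}\}.$$

**Proposition 3.1.** In the latent sign model, for $s\ne t$,
$$\tau_{st}=\rho_{st}=0,\qquad R_{st}=90\omega^2\eta^4,\qquad \beta_{st}=\tfrac4{15}R_{st}.$$
Moreover, for $n\ge2q$, $\|\varphi_{\tau,q}\|_2\le C\eta^4$ and $\|\varphi_{\rho,2}\|_2\le C\eta^4/n$.

In this model $\mathbb EZ_{\tau,2}\sim\frac65p\bar R$, whereas $\mathbb EZ_{\rho,2}=O(p\bar R/n)$. Every unbiased estimator of $\sum_{s<t}\tau_{st}^q$ has mean zero. The signal thus lies entirely in the terms with repeated observations, which bias correction removes.

## 4 Discussion

Power sums of Kendall's $\tau$ detect all dense pairwise dependence as soon as $n$ and $p$ diverge. This is a statement about many pairs at once. It gives no guarantee against a few dependent pairs, and it does not say that these tests outperform tests built from consistent coefficients.

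We have not determined the Spearman rate for $q\ge4$, or for $q=2$ when $p\gg n^{5/2}$. The lower bounds $\delta_q$ and $\min(1,n^2/p)$ exploit the one-sided rejection rule, and two-sided versions may have smaller rates. Finite-sample power has not been studied here.

## Appendix A. Preliminaries and proof of Theorem 2.1

All statistics depend only on ranks, so we take the margins to be uniform on $[0,1]$. We work with
$$Y_{T,q}=n^{q/2}\operatorname{av}_{s\ne t}(\hat T_{st}^q-\mu_{T,q,n}).$$
Changing one observation changes $\hat T_{st}$ by at most $C/n$. By the bounded differences inequality (McDiarmid, 1989), each moment of $\sqrt n(\hat T_{st}-\mathbb E\hat T_{st})$ is bounded uniformly in $n$ and in the law. Together with null asymptotic normality, this shows that $n^q\operatorname{var}_0(\hat T_{12}^q)$ has a positive finite limit. Hence $Z_{T,q}$ equals $pY_{T,q}$ times a deterministic factor with a positive finite limit.

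For a kernel $g(X_1,\ldots,X_v)$, let $U(g)$ be the average of $g(X_{\iota(1)},\ldots,X_{\iota(v)})$ over injections $\iota:[v]\to[n]$. The Hoeffding decomposition gives
$$\operatorname{var}U(g)\le C_v\sum_{\varnothing\ne I\subset[v]}n^{-|I|}\,\mathbb E\{\mathbb E(g\mid X_I)^2\}. \tag{A.1}$$
We also use an elementary fact. If $a_{ss}=1$ for all $s$ and $\operatorname{av}_{s,t}a_{st}=\mu+V$ with $\mu,V\ge0$, then
$$\overline a-\mu\ge V-\frac1{p-1}. \tag{A.2}$$

Let $b^s_{i;jk}=\xi^s_{ij}\xi^s_{ik}-1/3$. Exactly one of three distinct numbers lies between the other two, so
$$b^s_{1;23}+b^s_{2;13}+b^s_{3;12}=0. \tag{A.3}$$
In particular $\mathbb Eb^s_{1;23}=0$ and $\beta_{st}=\mathbb E(b^s_{1;23}b^t_{1;23})$. Define
$$\kappa(x,y)=\int_0^1(\mathbf 1\{x\le u\}-u)(\mathbf 1\{y\le u\}-u)\,du=\frac13-\frac{x(1-x)+y(1-y)+|x-y|}{2}$$
and $\ell(x)=2x(1-x)-1/3$. The kernel $\kappa$ integrates to zero in each argument, and
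$$\mathbb E(b^s_{1;23}\mid X_2,X_3)=\tfrac23-2|X_{2s}-X_{3s}|=4\kappa(X_{2s},X_{3s})+\ell(X_{2s})+\ell(X_{3s}). \tag{A.4}$$
By Fubini's theorem,
$$\mathbb E\{\kappa(X_{1s},X_{2s})\kappa(X_{1t},X_{2t})\}=R_{st}/90. \tag{A.5}$$

**Proof of Theorem 2.1.** For real $a_1,\ldots,a_p$, put $B=\sum_sa_sb^s_{1;23}$ and $K_{ij}=\sum_sa_s\kappa(X_{is},X_{js})$. The variables $K_{12},K_{13},K_{23}$ are orthogonal, with common second moment $k^2=\sum_{s,t}a_sa_tR_{st}/90$.

By (A.4), $\mathbb E(BK_{23})=4k^2$. By (A.3) and exchangeability, $\mathbb E(BK_{12})=\mathbb E(BK_{13})=-2k^2$. Bessel's inequality yields
$$\sum_{s,t}a_sa_t\beta_{st}=\mathbb EB^2\ge(16+4+4)k^2=\frac4{15}\sum_{s,t}a_sa_tR_{st}.$$
Take $a_s=1$ and use $\beta_{ss}=8/9$ to get $\overline\beta\ge\frac4{15}\{\bar R-\frac7{3(p-1)}\}$. The moment bound now follows from (2.1). Optimality follows by taking $a_s=1$ in the model of Proposition 3.1 and letting $p\to\infty$. ∎

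We also need a sample version of this argument. Put
$$h_{ij}=\operatorname{av}_s\kappa(X_{is},X_{js}),\qquad \theta^2=\mathbb Eh_{12}^2=\tfrac1{90}\operatorname{av}_{s,t}R_{st}\ge\bar R/90 .$$
Then $h_{ij}=\langle\phi(X_i),\phi(X_j)\rangle$, where $\phi(x)(s,u)=\mathbf 1\{x_s\le u\}-u$ is an element of $\mathcal H=L^2([p]\times[0,1])$ with the uniform probability measure.

We have $\mathbb E\phi(X)=0$ and $\|\phi\|^2\le1/3$. The covariance operator of $\phi(X)$ has Hilbert–Schmidt norm $\theta$. Therefore, for $f\in\mathcal H$ and square-integrable $g$,
$$\mathbb E\langle\phi(X),f\rangle^2\le\theta\|f\|^2,\qquad \|\mathbb E\{g(X)\phi(X)\}\|^2\le\theta\,\mathbb Eg(X)^2. \tag{A.6}$$

**Lemma A.1.** Fix $r\ge1$ and let $\Xi=\operatorname{av}_s\prod_{a=0}^{r-1}\xi^s_{3a+1,3a+2}\,\xi^s_{3a+1,3a+3}$. If $n\theta\to\infty$, then
$$U(h_{12}^2)=\{1+o_P(1)\}\theta^2,\qquad U\{(\Xi-3^{-r})h_{23}\}=\{4\cdot3^{1-r}+o_P(1)\}\theta^2 .$$

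*Proof.* The expectations are as stated, by (A.4). Both kernels have second moment $O(\theta^2)$. We show that their conditional expectations given one observation have second moment $O(\theta^3)$. Then (A.1) bounds both variances by $C(\theta^3/n+\theta^2/n^2)=o(\theta^4)$.

By (A.6), $e(X_1)=\mathbb E(h_{12}^2\mid X_1)$ lies in $[0,\theta]$. Its mean is $\theta^2$, so its second moment is at most $\theta^3$. This handles the first kernel.

For the second kernel, the constant $3^{-r}$ may be ignored, because $h_{23}$ has mean zero given any one observation. Put $\gamma_s(X_1)=\|\mathbb E\{\xi^s_{12}\phi(X_2)\mid X_1\}\|^2$. Then $0\le\gamma_s\le\theta$ by (A.6), and $\operatorname{av}_s\mathbb E\gamma_s=4\theta^2$ by (A.4). There are three cases.

- Given $X_1$, the conditional expectation is $3^{1-r}\operatorname{av}_s\gamma_s(X_1)$. Its second moment is at most $4\theta^3$.
- Given $X_a$ with $a\ge4$, it is bounded in absolute value by $\operatorname{av}_s\mathbb E\gamma_s=4\theta^2$.
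- Given $X_2$, it equals $3^{1-r}[4e(X_2)+\langle\phi(X_2),\mathbb E\{g(X)\phi(X)\}\rangle]$, where $g(x)=\operatorname{av}_s\ell(x_s)$. Here $g(x)=\langle\phi(x),f\rangle$ with $f(s,u)=4u-2$. Three applications of (A.6) bound the second moment of the inner product by $\theta^3\|f\|^2$. The case of $X_3$ is symmetric. ∎

## Appendix B. Proofs of Theorem 2.2(i) and Corollary 2.1

### B.1 A graph expansion

Let $n\ge2q$. Expand $\hat\tau_{st}^q$ as a sum over $q$-tuples of pairs of observations. Group the tuples by the isomorphism type $F$ of the multigraph, with $q$ labelled edges, that they form. Give $F$ the vertex set $[v]$, where $v=v(F)$, and orient its edges. Put $\xi^s_F=\prod_{(a,b)\in F}\xi^s_{ab}$.

A type $F$ accounts for a fixed positive multiple of $(n)_v$ tuples. Hence
$$n^{q/2}\hat\tau^q_{st}=\sum_Fc_{F,n}\,n^{d(F)}\,U(\xi^s_F\xi^t_F),\qquad d(F)=v(F)-\tfrac{3q}2, \tag{B.1}$$
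where each $c_{F,n}$ is positive and has a positive limit.

Since there are no ties, $U(\xi^s_F)$ is the nonrandom number $m_F=\mathbb E\xi^s_F$. Also $\mathbb E_0(\xi^s_F\xi^t_F)=m_F^2$ for $s\ne t$. Thus
$$Y_{\tau,q}=\sum_Fc_{F,n}n^{d(F)}Y_F,\qquad Y_F=\operatorname{av}_{s\ne t}U(\xi^s_F\xi^t_F)-m_F^2 .$$
With $A_F=\operatorname{av}_s\xi^s_F$, inequality (A.2) gives the deterministic bound
$$Y_F\ge V_F-\frac1{p-1},\qquad V_F=U\{(A_F-m_F)^2\}\ge0. \tag{B.2}$$

Call an edge *isolated* if it shares no vertex with another edge, and let $j=j(F)$ be the number of isolated edges. A component with $e\ge2$ edges has at most $e+1\le3e/2$ vertices. Therefore $d(F)\le j/2$, with equality exactly when all the other components are paths with two edges. We call such graphs *principal*. For them $j$ is even and
$$\mathbb E(\xi^s_F\xi^t_F)=\tau_{st}^{\,j}\,w_{st}^{(q-j)/2}\ge0 .$$
For every $F$ we have $|\mathbb E(\xi^s_F\xi^t_F)|\le|\tau_{st}|^j$, and $m_F=0$ if $j\ge1$. Finally, $d(F)\le q/2$ and (B.2) imply
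$$Y_{\tau,q}\ge-Cn^{q/2}/p. \tag{B.3}$$

### B.2 Proof of Theorem 2.2(i)

It suffices to prove $\mathbb P(Y_{\tau,q}\ge c\bar R)\to1$; note that $p\bar R\to\infty$ because $\Delta_q\ge1/p$. Passing to subsequences, assume either that $p\le n^2$ throughout or that $p>n^2$ throughout. Put $D=1$ in the first case and $D=2$ in the second. The hypothesis gives $n\theta\to\infty$ and
$$\bar R\gg n^{D-1}/p;\qquad\qquad \bar R\gg p^{-1/2}+n^{-D}\quad\text{if } q\ge2D. \tag{B.4}$$
For the last assertion with $D=2$, use $p^{-1/2}\le n^2/p+n^{-2}$.

*Step 1: graphs with $d(F)<D$.* Let $F$ be a principal graph with $j=0$, with edges oriented away from the centres of its paths. Then $d(F)=0$, and after relabelling $A_F=\Xi$ with $r=q/2$. By Cauchy–Schwarz and Lemma A.1,
$$V_F\ge\frac{[U\{(A_F-m_F)h_{23}\}]^2}{U(h_{12}^2)}=\{16\cdot3^{2-q}+o_P(1)\}\theta^2 .$$
By (B.2) and (B.4), the total contribution of the graphs with $d(F)<D$ is at least $c\theta^2-Cn^{D-1}/p\ge c'\bar R$, with probability tending to one. If $q<2D$ there are no other graphs and the proof is complete. Assume from now on that $q\ge2D$.

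*Step 2: the mean of the remaining terms.* A graph with $d(F)\ge D$ has $2D\le j\le q$. Put
$$z_{st}=\sqrt n\,\tau_{st},\qquad \mathfrak m=\bar R+\overline{z^{2D}}+\overline{z^q},$$
so that $\overline{|z|^j}\le\mathfrak m$ for all such $j$. If $F$ is not principal, then
$$|n^{d(F)}\mathbb EY_F|\le n^{d(F)-j/2}\,\mathfrak m\le n^{-1/2}\mathfrak m .$$
Let $\mathfrak p$ be the total expected contribution of the principal graphs with $d(F)\ge D$. Each of them contributes a nonnegative amount. Keeping only $j=2D$ and $j=q$ gives
$$\mathfrak p\ge c\Big(\overline{z^{2D}w^{q/2-D}}+\overline{z^q}\Big).$$

There is an absolute $c_0>0$ such that $w_{st}<1/18$ implies $R_{st}\ge c_0$. Indeed, the bivariate copulas form a weakly compact set. Both $R$ and $w$ are continuous on it, the latter because ties have probability zero. Moreover, $R$ vanishes only at independence, where $w=1/9$. Hence
$$z_{st}^{2D}\le18^{q/2-D}z_{st}^{2D}w_{st}^{q/2-D}+z_{st}^q+R_{st}/c_0 ,$$
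and averaging gives
$$\mathfrak m\le C(\bar R+\mathfrak p). \tag{B.5}$$

*Step 3: the variance of the remaining terms.* Let $\Sigma_{st,s't'}=\mathbb E(\xi^s_{12}\xi^t_{12}\xi^{s'}_{12}\xi^{t'}_{12})$, and let $\sigma$ be the average of $\Sigma_{st,s't'}^{2D}$ over $s\ne t$ and $s'\ne t'$. Put $A=\operatorname{av}_s\prod_{a=1}^{2D}\xi^s_{2a-1,2a}$. The average of $\Sigma^{2D}$ over all four indices is $\mathbb EA^4$, and $|A|\le1$. Therefore, by (B.4),
$$\sigma\le4\,\mathbb EA^4\le4\,\mathbb EA^2=4\operatorname{av}_{s,t}\tau_{st}^{2D}\le4\Big(\frac1p+\frac{\mathfrak m}{n^D}\Big)=o(\mathfrak m^2). \tag{B.6}$$

Fix $F$ with $d=d(F)\ge D$, and apply (A.1) to $g=\operatorname{av}_{s\ne t}\xi^s_F\xi^t_F$. For nonempty $I\subset[v]$, put $l=\min(|I|,j)\ge1$. At least $j-l$ isolated edges avoid $I$. Integrate out exactly $j-l$ of them, and condition on all other vertices.

On squaring and taking expectations, each of the $l$ remaining isolated edges gives a factor $\Sigma_{st,s't'}$. The rest of the graph gives a factor bounded by one. By Jensen's inequality,
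$$\mathbb E\{\mathbb E(g\mid X_I)^2\}\le\operatorname{av}_{s\ne t,\,s'\ne t'}|\tau_{st}|^{j-l}|\tau_{s't'}|^{j-l}|\Sigma_{st,s't'}|^l .$$
Now $n^{2d-|I|}\le n^{j-l}$ and $|\Sigma|^j\le\Sigma^{2D}$. Hölder's inequality and (B.6) give
$$n^{2d-|I|}\,\mathbb E\{\mathbb E(g\mid X_I)^2\}\le\Big(\overline{|z|^j}\Big)^{2(j-l)/j}\sigma^{l/j}\le\mathfrak m^2(\sigma/\mathfrak m^2)^{l/j}=o(\mathfrak m^2).$$
Thus $\operatorname{var}(n^dY_F)=o(\mathfrak m^2)$.

The three steps show that $Y_{\tau,q}\ge c'\bar R+\mathfrak p-o_P(\mathfrak m)$ with probability tending to one. By (B.5), this is at least $c'\bar R/2$ with probability tending to one. ∎

### B.3 Proof of Corollary 2.1

Since $\Delta_q\to0$, the claim for each $q$ follows from Theorem 2.2(i). For the combination we must exclude cancellation by a value of $P_\infty$ close to one.

For some $a>0$, with probability tending to one, $P_q\le e^{-ap^2}$ for $q=2,4,6$. On the other hand, $M_\tau\ge-4\log p+\log\log p$ always. Using $\cot x\le1/x$ on $(0,\pi)$,
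$$\cot(\pi P_\infty)\ge-\frac1{\pi(1-P_\infty)}\ge-\exp\{p^2(\log p)^{-1/2}\}.$$
The other three cotangents are at least of order $e^{ap^2}$, so the sum tends to $+\infty$ in probability. ∎

## Appendix C. Proof of Theorem 2.3(i)

Let $G_{ij}=\operatorname{av}_sr_{is}r_{js}$. Put $G^0_{ii}=(n^2-1)/3$, and $G^0_{ij}=-(n+1)/3$ for $i\ne j$. The matrices $G$ and $G^0$ have the same trace and the same total sum, so $G-G^0$ is orthogonal to $G^0$. Therefore
$$\operatorname{av}_{s,t}\hat\rho_{st}^2=\frac1{n-1}+\frac{9}{n^2(n^2-1)^2}\sum_{i,j}(G_{ij}-G^0_{ij})^2 .$$
Since $\mu_{\rho,2,n}=1/(n-1)$, inequality (A.2) gives
$$Y_{\rho,2}\ge\frac9{n^5}\sum_{i\ne j}(G_{ij}-G^0_{ij})^2-\frac n{p-1}. \tag{C.1}$$
Expanding the ranks and using (A.3), we find for $i\ne j$
$$r_{is}r_{js}-G^0_{ij}=\sum_{\substack{k,l\notin\{i,j\}\\k\ne l}}\xi^s_{ik}\xi^s_{jl}+2\sum_{k\notin\{i,j\}}b^s_{k;ij}. \tag{C.2}$$

The hypothesis implies $p\gg n^2$ and $\theta^2\gg n^{-1/2}$. Put $\lambda^2=\operatorname{av}_{s,t}\rho_{st}^2$. We may assume that $\sqrt n\lambda$ either tends to infinity or is bounded.

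In the first case, we use the uniform bound $\mathbb E(\hat\rho_{st}-\rho_{st})^2\le C/n$, which follows from the U-statistic representation in Hoeffding (1948). It gives $\operatorname{av}_{s,t}\hat\rho_{st}^2=\{1+o_P(1)\}\lambda^2$. Then $Y_{\rho,2}\to\infty$ in probability by (A.2), which is enough.

In the second case $\lambda=o(\theta^2)$. Put $\Lambda=\sum_{i\ne j}(G_{ij}-G^0_{ij})h_{ij}$. Define $\Psi_{ik}\in L^2([p];\mathcal H)$ by $\Psi_{ik}(s)=\xi^s_{ik}\phi(X_i)$. By (C.2) and Lemma A.1 with $r=1$,
$$\Lambda=(n)_4\,U(\langle\Psi_{12},\Psi_{34}\rangle)+\{8+o_P(1)\}n^3\theta^2. \tag{C.3}$$

Write the Hoeffding decomposition as $\Psi_{ik}=\Psi^0+a_i+c_k+e_{ik}$. All its terms are bounded. Let $a_\bullet,c_\bullet,e_\bullet$ denote their sample averages. By (A.4),
$$\mathbb E\|c_1\|^2\le\mathbb E\langle\Psi_{21},\Psi_{31}\rangle=4\theta^2 .$$
Also $(\Psi^0+a_i)(s)=(2X_{is}-1)\phi(X_i)$, so
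$$\mathbb E\langle a_1,a_2\rangle^2\le\mathbb E\{\operatorname{av}_s(2X_{1s}-1)(2X_{2s}-1)\}^2\le\lambda^2 .$$
The covariance operator of $a_1$ thus has norm at most $\lambda$. In particular, $\mathbb E\langle a_1,c_2\rangle^2\le4\lambda\theta^2$.

Expanding the inner product gives
$$U(\langle\Psi_{12},\Psi_{34}\rangle)=\|\Psi^0\|^2+2\langle\Psi^0,c_\bullet\rangle+\operatorname{av}_{i\ne j}\langle c_i,c_j\rangle+\mathcal E,$$
$$\mathcal E=2\langle\Psi^0,a_\bullet+e_\bullet\rangle+\operatorname{av}_{i\ne j}\{\langle a_i,a_j\rangle+2\langle a_i,c_j\rangle\}+O_P(n^{-3/2}).$$
The last term collects the completely degenerate U-statistics of orders three and four. By the preceding bounds,
$$\mathcal E=\|\Psi^0\|\,O_P\Big(\sqrt{\frac\lambda n}+\frac1n\Big)+O_P\Big(\frac{\lambda+\theta\sqrt\lambda}n+n^{-3/2}\Big)=\|\Psi^0\|\,o_P\Big(\frac\theta{\sqrt n}\Big)+o_P\Big(\frac{\theta^2}n\Big).$$
Next,
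$$\operatorname{av}_{i\ne j}\langle c_i,c_j\rangle\ge\|c_\bullet\|^2-\frac{\operatorname{av}_i\|c_i\|^2}{n-1}\ge\|c_\bullet\|^2-\{4+o_P(1)\}\frac{\theta^2}n .$$
Since $\|\Psi^0\|\le\|\Psi^0+c_\bullet\|+O_P(\theta/\sqrt n)$, the square $\|\Psi^0+c_\bullet\|^2$ absorbs the first part of $\mathcal E$, at a cost of $o_P(\theta^2/n)$. Hence
$$U(\langle\Psi_{12},\Psi_{34}\rangle)\ge-\{4+o_P(1)\}\theta^2/n .$$

By (C.3), $\Lambda\ge\{4+o_P(1)\}n^3\theta^2$. Cauchy–Schwarz and Lemma A.1 now give
$$\sum_{i\ne j}(G_{ij}-G^0_{ij})^2\ge\{16+o_P(1)\}n^4\theta^2 .$$
As $n/p=o(\bar R/n)$, (C.1) yields $Y_{\rho,2}\ge c\bar R/n$ with probability tending to one. Finally, $p\bar R/n\to\infty$. ∎

## Appendix D. Proof of Proposition 3.1

The margins are uniform, and $C_{st}(u,v)-uv=\eta^2\int_0^u\psi\int_0^v\psi$. This gives $R_{st}$. Both conditional densities are symmetric about $1/2$. Hence $\mathbb E(\xi^s_{ij}\mid\zeta)=0$ and $\tau_{st}=\rho_{st}=0$.

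For a graph $F$ on $v\le2q$ vertices, $\mathbb E(\xi^s_F\mid\zeta)$ is a polynomial in $\eta$ with bounded coefficients and constant term $m_F$. Its linear term vanishes. Indeed, for independent uniform variables, the conditional mean of $\xi^s_F$ given one of them is a polynomial of degree less than $v$, and so is orthogonal to $\psi$.

The columns of the data matrix are independent and identically distributed given $\zeta$. Thus (B.1) gives
$$\varphi_{\tau,q}=\sum_Fc_{F,n}n^{d(F)}\,U\big[\{\mathbb E(\xi^1_F\mid\zeta)-m_F\}^2\big].$$
Graphs with an isolated edge contribute zero. The others have $d(F)\le0$ and contribute $O(\eta^4)$.

In $\mathbb E(b^s_{k;ij}\mid\zeta)$, the coefficient of $\eta^2\zeta_i\zeta_j$ is $4\iint\kappa(x,y)\psi(x)\psi(y)\,dx\,dy=4\omega$, by (A.4). Identity (A.3) and symmetry then force the other two quadratic coefficients to be $-2\omega$, and the cubic coefficient to be zero. So
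$$\mathbb E(b^s_{k;ij}\mid\zeta)=2\omega\eta^2(2\zeta_i\zeta_j-\zeta_k\zeta_i-\zeta_k\zeta_j). \tag{D.1}$$
Squaring and taking expectations gives $\beta_{st}=24\omega^2\eta^4=\frac4{15}R_{st}$.

As in Appendix C,
$$\varphi_{\rho,2}=\frac9{n(n^2-1)^2}\sum_{i,j}\{\mathbb E(r_{i1}r_{j1}\mid\zeta)-G^0_{ij}\}^2 .$$
For $i\ne j$, the expression in braces is $O(n\eta^2)$, by (C.2) and (D.1). For $i=j$, we have $r_{i1}^2-G^0_{ii}=\sum b^1_{i;kl}$, summed over distinct $k,l\ne i$. Its conditional mean is $O\{n\eta^2(1+|S|)\}$, where $S=\sum_i\zeta_i$. Therefore $0\le\varphi_{\rho,2}\le C\eta^4n^{-1}(1+S^2/n)$, and $\mathbb ES^4\le3n^2$ completes the proof. ∎

## Appendix E. Proofs of the lower bounds

### E.1 Proof of Theorem 2.2(iii)

With probability $1/n$, let all coordinates equal one uniform variable. Otherwise let them be independent and uniform. Then $R_{st}=n^{-2}$ for $s\ne t$. Every event has probability at least $(1-1/n)^n\ge1/4$ times its null probability, which proves (iii). ∎

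By Cantelli's inequality, $\mathbb P_0(Z_{\tau,q}\le z_\alpha)\ge z_\alpha^2/(1+z_\alpha^2)$. The same law therefore proves Theorem 2.2(ii) whenever $n^{-2}\ge\delta_q$.

### E.2 Proofs of Theorems 2.2(ii) and 2.3(ii)

Let $T=\tau$ with any even $q$, or $T=\rho$ with $q=2$. Write
$$Y=Y_{T,q},\qquad \varphi=\varphi_{T,q},\qquad f_{st}=n^{q/2}(\hat T_{st}^q-\mu_{T,q,n}).$$
If columns $s$ and $t$ are independent, then $f_{st}$ has mean zero given either column.

*The construction.* Choose a power of two $L$ with $p/4<L\le p/2$, and a vector space $\mathbb V$ over $\mathbb F_2$ with $L$ elements. Put $\chi_s(x)=(-1)^{s\cdot x}$ for $s,x\in\mathbb V$. The coordinates form two independent blocks.

Block I is indexed by the nonzero $s\in\mathbb V$ and is given by
$$X_{is}=\tfrac12+\tfrac12\chi_s(W_i)\,u_{is}.$$
Here the $W_i$ are uniform on $\mathbb V$, the $u_{is}$ are uniform on $[0,1]$, and all are independent. Columns with linearly independent indices are independent. In particular, the columns of block I are pairwise independent.

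Block II consists of the remaining coordinates, at least $p/2$ of them, and follows the latent sign model. For a small constant $\epsilon>0$, take
$$\eta^4=\epsilon\delta_q\quad\text{if } T=\tau,\qquad \eta^4=\epsilon\min(1,n\delta_2)=\epsilon\min(1,n^2/p)\quad\text{if } T=\rho .$$
By Proposition 3.1, $\bar R\ge c\eta^4$ and $\|\varphi\|_2\le C\epsilon\delta_q$. It remains to show that $\liminf\mathbb P(Y<0)>0$.

Write $Y=Y_1+Y_{12}+Y_2$, according to whether a pair lies in block I, across the blocks, or in block II.

*Step 1: the negative part of $Y$.* All $\hat T_{st}$ with $s\ne t$ have mean zero, so $\mathbb Ef_{st}^2\le C$. Consider the products $\mathbb E(f_{st}f_{s't'})$.

- Within block I, they vanish unless $s,t,s',t'$ are linearly dependent. This leaves $O(p^3)$ quadruples.
- For $s,s'$ in block I and $t,t'$ in block II, they vanish unless $s=s'$, as one sees by conditioning on block II.
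- Within block II, they equal $\mathbb E\varphi^2$ for disjoint pairs, and there are $O(p^3)$ other quadruples.

Hence $\|Y_1\|_2\le Cp^{-1/2}$ and $\|Y\|_2\le Cp^{-1/2}$. Also $Y\ge-Cn^{q/2}/p$, by (B.3) or (C.1). The negative part $Y_-$ therefore satisfies
$$\mathbb EY_-^2\le C\delta_q^2. \tag{E.1}$$

*Step 2: a count correlated with $Y_1$.* Let $N$ be the number of $q$-element sets $I\subset[n]$ with $\sum_{i\in I}W_i=0$. Put $\nu=\mathbb EN=\binom nq/L$. By orthogonality of characters,
$$N=\frac1L\sum_{u\in\mathbb V}e_q(u),\qquad e_q(u)=\sum_{|I|=q}\prod_{i\in I}\chi_u(W_i).$$
For distinct $s,t$ in block I, $\mathbb E\{f_{st}e_q(u)\}=0$ unless $u=s+t$. Indeed, $e_q(u)$ is a function of one of the two columns if $u\in\{0,s,t\}$. It is independent of both if $u$ lies outside their span.

For $u=s+t$ we have $\chi_u(W_i)=\operatorname{sign}\{(2X_{is}-1)(2X_{it}-1)\}$, so the expectation does not depend on $p$. Under independence, the Hájek projections of $\hat\tau_{st}$ and $\hat\rho_{st}$ are respectively $2$ and $3$ times $\operatorname{av}_i(2X_{is}-1)(2X_{it}-1)$. Consequently,
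$$\Big(\sqrt n\,\hat T_{st},\ n^{-1/2}\sum_i\chi_u(W_i)\Big)\Rightarrow(\mathcal N,\mathcal N').$$
The limit is a centred Gaussian pair with $\operatorname{var}\mathcal N'=1$ and covariance $\gamma_\tau=1/2$ or $\gamma_\rho=3/4$.

Jointly with this, $n^{-q/2}e_q(u)$ converges to $\mathrm{He}_q(\mathcal N')/q!$, where $\mathrm{He}_q$ is the monic Hermite polynomial. This sequence is bounded in $L^2$, and all moments of $f_{st}$ are bounded. By uniform integrability,
$$n^{-q/2}\,\mathbb E\{f_{st}e_q(s+t)\}\to\mathbb E\{\mathcal N^q\,\mathrm{He}_q(\mathcal N')\}/q!=\gamma_T^q .$$
Thus, for large $n$,
$$\mathbb E(Y_1N)\ge c\,n^{q/2}/p\ge c'\sqrt{\nu/p}. \tag{E.2}$$

*Step 3: a lower bound for $\mathbb E|Y_1|$.* We show that $\mathbb E|Y_1|\ge c_1\delta_q$, with $c_1>0$ independent of $\epsilon$.

The indicators summed in $N$ are pairwise independent, so $\mathbb E(N-1)_+^2\le\mathbb EN(N-1)\le\nu^2$. Writing $N=\mathbf 1\{N\ge1\}+(N-1)_+$, we obtain from (E.2)
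$$\mathbb E|Y_1|\ge c'\sqrt{\nu/p}-C\nu/\sqrt p .$$
For $\nu$ below a small constant $\nu_0$, this is at least $c\,n^{q/2}/p\ge c\delta_q$.

Now let $\nu>\nu_0$, and expand $\mathbb E(N-\nu)^4$ over quadruples of sets. A term vanishes if some index belongs to exactly one of the four sets, because that set's indicator is then independent of the others. This leaves $O(n^{2q})$ quadruples. Each contributes at most $4/L^2$ in absolute value if two of its sets differ, and at most $1/L$ if all four coincide. Hence
$$\mathbb E(N-\nu)^4\le C(\nu^2+\nu)\le C'\nu^2 .$$
Since $\mathbb EY_1=0$, (E.2) and Hölder's inequality give
$$c'\sqrt{\nu/p}\le\|Y_1\|_{4/3}\|N-\nu\|_4\le C\|Y_1\|_1^{1/2}\|Y_1\|_2^{1/2}\sqrt\nu .$$
With $\|Y_1\|_2\le Cp^{-1/2}$, this yields $\mathbb E|Y_1|\ge cp^{-1/2}\ge c\delta_q$.

*Step 4: conclusion.* The event $E=\{Y_1<0\}$ depends only on block I. Given block I, the variable $Y_{12}$ has mean zero, and the mean of $Y_2$ is at most $\|\varphi\|_2$. Therefore, for small enough $\epsilon$,
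$$\mathbb E(Y\mathbf 1_E)\le-\tfrac12\mathbb E|Y_1|+C\epsilon\delta_q\le-\tfrac14c_1\delta_q .$$
It follows that $\mathbb EY_-\ge c_1\delta_q/4$. By Cauchy–Schwarz and (E.1),
$$\mathbb P(Y<0)\ge\frac{(\mathbb EY_-)^2}{\mathbb EY_-^2}\ge c>0 .$$
This proves Theorem 2.3(ii). Together with Section E.1, it also proves Theorem 2.2(ii).

Finally, if $p/n^2\to\infty$, every dense sequence satisfies the hypothesis of Theorem 2.3(i). Otherwise $p/n^2$ is bounded along a subsequence, on which part (ii) supplies dense alternatives with power bounded away from one. This proves the last assertion of Theorem 2.3. ∎
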